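# A characterization of strongly stable local minimizers in generalized semi-infinite programming with degenerate convex lower levels

Claude

*Autonomous unpublished manuscript*

**Abstract** For generalized semi-infinite programs in $n$ variables whose lower level problem is convex and has a Slater point, we characterize the local minimizers that are strongly stable in the sense of Kojima. No part of the Reduction Ansatz is assumed. The characterization consists of the extended Mangasarian-Fromovitz constraint qualification, a strong second order condition, and a combinatorial condition: lower level linear independence has to hold on every set of fewer than $n$ active indices which suffices for the Karush-Kuhn-Tucker condition. At all other active indices it may fail, so that strongly stable minimizers can lie on re-entrant corners. For the closed symmetric form of the problem, the three conditions are sufficient without any lower level assumption. Together with Lipschitz continuous Hessians and a lower level strong second order condition, they yield local q-quadratic convergence of a Levenberg-Marquardt version of the semismooth Newton method. Linear independence and strict complementarity need not be assumed in addition in either level.

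**Keywords** Generalized semi-infinite optimization · Strong stability · Re-entrant corner · Reduction Ansatz · Semismooth Newton method

**AMS subject classifications** 90C34 · 90C31 · 90C46 · 49M15

## 1 Introduction

We are concerned with the stability of local minimizers of generalized semi-infinite programs

$$GSIP:\quad \text{minimize}\quad f(x)\quad\text{subject to}\quad x\in M,$$

where

$$M=\{x\in\mathbb R^n\mid g(x,y)\le 0\ \text{ for all } y\in Y(x)\}$$

and

$$Y(x)=\{y\in\mathbb R^m\mid v_j(x,y)\le 0,\ j=1,\dots,q\}.$$

The functions $f,g,v_j$ are of class $C^2$, and $Y$ is locally bounded. The lower level problem $Q(x)$ consists in maximizing $g(x,\cdot)$ over $Y(x)$. We call it *convex* if $g(x,\cdot)$ is concave and all $v_j(x,\cdot)$ are convex. If $Y$ does not depend on $x$, one speaks of a standard semi-infinite program (*SIP*).

Stein and Tezel [15] write the Karush-Kuhn-Tucker (KKT) conditions of both levels as one semismooth equation. They show that this equation is CD-regular if the Reduction Ansatz holds and the reduced problem satisfies Robinson's condition for strong stability. In [16] they dispense with lower level strict complementarity. A stationary point is called strongly stable if it persists, remains locally unique and moves continuously under all $C^2$ perturbations of the data [12]. In [15], as in later convergence results like [14], stability is assumed on top of lower level regularity. Two questions arise. When is a local minimizer of *GSIP* itself strongly stable? And which lower level conditions have to be added to stability to obtain fast convergence?

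For finite programs the first question was answered by Kojima [12], and Günzel and Jongen [6] showed that his constraint qualification is necessary. For standard *SIP* a characterization is due to Rückmann [13], who also treats cases without the Reduction Ansatz; see [11] for earlier second order conditions. If the linear independence constraint qualification (LICQ) holds in the lower level, *GSIP* can be transformed locally into a standard *SIP* [17]. The phenomena peculiar to *GSIP*, such as re-entrant corners of $M$ [8], occur where lower level LICQ fails. Generic stationary points of this kind are described in [9]. To our knowledge, however, strongly stable minimizers have not been characterized in this situation.

We give such a characterization for convex lower level problems. Call a finite set of active indices a *carrier* if the upper level KKT condition can be satisfied with these indices, zero multipliers being allowed. Theorem 4.1 states that a stationary point is a strongly stable local minimizer if and only if

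1. the extended Mangasarian-Fromovitz constraint qualification holds,
2. lower level LICQ holds on every carrier with fewer than $n$ elements, and
3. a strong second order condition holds for the multipliers supported on indices with LICQ.

Thus stability *forces* lower level LICQ at all active indices if $n-2$ of them suffice for the KKT condition. If $n$ indices are needed, then nothing is required of the lower level. The latter case extends to *GSIP* the condition of Nürnberger [19] for linear *SIP*, see also [2]. One consequence has no counterpart in finite optimization: strong stability can be destroyed by adding a new variable which enters only through its square in the objective function.

The three conditions are sufficient for nonconvex lower level problems as well. There we prove necessity of the last two under the first one and a weak second order property of the lower level. Concerning the second question, we show that for $C^{2,1}$ data only a lower level strong second order condition has to be added to obtain quadratic convergence. Stationary points other than local minimizers are not covered by our results.

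Section 2 introduces stationarity and strong stability, and Sect. 3 formulates the three conditions. The main theorem is proved in Sect. 4. Section 5 treats the Newton-type method, Sect. 6 contains examples, and Sect. 7 lists what remains open.

## 2 Preliminaries on stationarity and strong stability

### 2.1 The symmetric form of *GSIP*

Fix a feasible point $\bar x$, and let $U_r$ be the closed ball of radius $r$ around it. Following [5,7], we put

$$h_0=g,\qquad h_j=-v_j\quad(j=1,\dots,q),\qquad \sigma(x,y)=\min_{0\le j\le q}h_j(x,y).$$

Let $B\subset\mathbb R^m$ be a compact set whose interior contains $Y(x)$ for all $x$ near $\bar x$. The problem $P=(f,h)$ consists in minimizing $f$ over the closed set

$$M(P)=\{x\mid \sigma(x,y)\le 0\ \text{ for all } y\in B\}. \tag{1}$$

The only property of $B$ which we use is that $\sigma(\bar x,\cdot)<0$ on its boundary. Hence finitely many semi-infinite constraints are covered too. One places their index sets in disjoint balls and adds functions $h_j\equiv1$ where necessary.

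For $x\in M(P)$ near $\bar x$ we define the active sets

$$Y_0(x)=\{y\in B\mid\sigma(x,y)=0\},\qquad J_0(x,y)=\{j\mid h_j(x,y)=0\}.$$

With $\mathcal L(x,y,\gamma)=\sum_j\gamma_jh_j(x,y)$, the lower level multipliers at $y\in Y_0(x)$ form the polytope

$$\Gamma(x,y)=\Big\{\gamma\ge0\ \Big|\ \sum_j\gamma_j=1,\ \ \gamma_j=0\text{ for }j\notin J_0(x,y),\ \ \nabla_y\mathcal L(x,y,\gamma)=0\Big\}.$$

It is nonempty because $y$ is an interior maximizer of $\sigma(x,\cdot)$. We put

$$V(x,y)=\{\nabla_x\mathcal L(x,y,\gamma)\mid\gamma\in\Gamma(x,y)\},\qquad V(x)=\bigcup_{y\in Y_0(x)}V(x,y).$$

A feasible point $x$ is called *stationary* if $-\nabla f(x)\in\operatorname{cone}V(x)$. Here cone denotes the convex conic hull, and $\operatorname{cone}\emptyset=\{0\}$. It is called a *Fritz John point* if $0\in\operatorname{conv}(\{\nabla f(x)\}\cup V(x))$. The *extended Mangasarian-Fromovitz constraint qualification* (EMFCQ) holds at $x$ if $0\notin\operatorname{conv}V(x)$. Under EMFCQ a Fritz John point is stationary.

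**Remark 2.1** Suppose that the Mangasarian-Fromovitz constraint qualification (MFCQ) holds on $Y(\bar x)$, as it does for a convex lower level problem with a Slater point. It then persists for nearby $x$ and nearby data, and the points with $v(x,y)<0$ are dense in $Y(x)$. Hence $M(P)$ coincides with $M$ near $\bar x$. Moreover, all lower level multipliers satisfy $\gamma_0>0$. After division by $\gamma_0$, stationarity becomes the system (11) of [15] at a feasible point. In this case nothing is changed by passing to (1). From now on, feasibility always refers to $M(P)$.

### 2.2 Strong stability

Distances between problems are measured by the $C^2$ norm of $(f,h)$ on $U_1\times B$. All perturbations are admitted, including those which destroy lower level convexity.

**Definition 2.2** ([12,13]) A stationary point $\bar x$ of $P$ is *strongly stable* if there is an $r\in(0,1)$ with the following property. For each $\rho\in(0,r]$, every problem sufficiently close to $P$ has exactly one stationary point in $U_r$, and this point lies in $U_\rho$.

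The radius $r$ may be decreased at will. We always work so close to $P$ and $\bar x$ that $\sigma$ remains negative on the boundary of $B$. The sets $V(x)$ are compact and depend upper semicontinuously on the point and on the problem. Therefore EMFCQ persists under small perturbations, and limits of Fritz John points are Fritz John points of the limiting problem.

For $y\in Y_0(x)$ and any numbers $c_j$, linear programming duality gives

$$\max_{\eta\in\mathbb R^m}\ \min_{j\in J_0(x,y)}\big(c_j+D_yh_j(x,y)\eta\big)=\min_{\gamma\in\Gamma(x,y)}\sum_j\gamma_jc_j. \tag{2}$$

Part (a) of the next lemma is known [5,8]. We include its short proof.

**Lemma 2.3** *Let $x$ be feasible for a problem $\tilde P=(\tilde f,\tilde h)$.*

*(a) If $a^Tw<0$ for all $a\in V(x)$, then $\sigma(x+tw,\cdot)<0$ on $B$ for all small $t>0$. In particular, local minimizers are Fritz John points.*

*(b) Let $P_k\to\tilde P$. Let $x_k\ne x_k'$ be feasible for $P_k$, and suppose that both sequences converge to $x$ with $(x_k'-x_k)/\|x_k'-x_k\|\to d$. If $y_k$ is active at $x_k$ for $P_k$ and $y_k\to y$, then $a^Td\le0$ for some $a\in V(x,y)$.*

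*Proof* (a) Otherwise there are $t_k\downarrow0$ such that $\sigma(x+tw,y)$ attains a nonnegative maximum over $[0,t_k]\times B$ at a point with $t>0$. The multiplier rule for finite max-min problems gives a $\gamma$ with $\nabla_y\mathcal L=0$ and $D_x\mathcal L\,w\ge0$ at this point. In the limit we obtain $a\in V(x)$ with $a^Tw\ge0$, a contradiction. If $x$ is not a Fritz John point, separation yields such a $w$ which is also a descent direction for $\tilde f$.

(b) Otherwise (2) provides an $\eta$ with $D\tilde h_j(x,y)(d,\eta)>0$ for all $j\in J_0(x,y)$. For large $k$, all constraint functions of $P_k$ are then positive at $(x_k',\,y_k+\|x_k'-x_k\|\eta)$. This contradicts the feasibility of $x_k'$. □

## 3 Stability conditions for *GSIP*

From now on the argument $\bar x$ is omitted, so that we write $Y_0$, $J_0(y)$, $\Gamma(y)$, $V(y)$ and $\nabla f$. The symbols $D$ and $D^2$ without subscript refer to all variables $(x,y)$. For a symmetric matrix $A$ we put $A[\xi,\xi']=\xi^TA\xi'$ and $A[\xi]^2=A[\xi,\xi]$.

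### 3.1 Regular indices and second order multipliers

We call $y\in Y_0$ *regular* if the vectors $\nabla_yh_j(\bar x,y)$, $j\in J_0(y)$, are affinely independent, and *irregular* otherwise. In the situation of Remark 2.1, regularity is just lower level LICQ. At a regular index we have $\Gamma(y)=\{\gamma(y)\}$ and $V(y)=\{a(y)\}$, and the linear map

$$(\eta,s)\mapsto\big(D_yh_j(\bar x,y)\eta-s\big)_{j\in J_0(y)} \tag{3}$$

is surjective. For each $d\in\mathbb R^n$ we can therefore make all numbers $Dh_j(\bar x,y)(d,\eta)$, $j\in J_0(y)$, equal. Multiplication by $\gamma(y)$ identifies their common value:

$$Dh_j(\bar x,y)(d,\eta)=a(y)^Td,\qquad j\in J_0(y). \tag{4}$$

We put

$$H_y(d)=\sup\big\{D^2\mathcal L(\bar x,y,\gamma(y))[(d,\eta)]^2\ \big|\ \eta\text{ satisfies }(4)\big\}\in\mathbb R\cup\{+\infty\}.$$

Under the Reduction Ansatz and for $a(y)^Td=0$ this is, up to the factor $\gamma_0$, the Hessian form of the reduced constraint in [15].

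For an arbitrary $y\in Y_0$ let

$$N(y)=\{\eta\mid D_yh_j(\bar x,y)\eta=0,\ j\in J_0(y)\}.$$

We call $\gamma\in\Gamma(y)$ a *second order multiplier* if $\nabla_y^2\mathcal L(\bar x,y,\gamma)$ is negative semidefinite on $N(y)$. If $Q(\bar x)$ is convex, every multiplier has this property. For nonconvex lower level problems we shall use the following assumption, in the necessity part only.

**Assumption 3.1** Each $y\in Y_0$ has at least one second order multiplier.

**Remark 3.2** For each $\eta\in N(y)$ there is a $\gamma\in\Gamma(y)$ with $\nabla_y^2\mathcal L[\eta]^2\le0$. Otherwise (2) gives a $\xi$ such that $\sigma(\bar x,y+t\eta+\frac12t^2\xi)>0$ for small $t>0$. Hence a second order multiplier exists if $\dim N(y)\le1$.

It also exists if $\dim\Gamma(y)\le1$. Indeed, if the minimum of two quadratic forms is nonpositive on a subspace, then so is one of their convex combinations [18]. In particular, Assumption 3.1 holds at regular indices. Under lower level MFCQ it also holds if $m\le2$, or if at most two of the $v_j$ are active.

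### 3.2 Carriers

A finite set $S\subset Y_0$, possibly empty, is called a *carrier* if

$$-\nabla f\in\operatorname{cone}\bigcup_{y\in S}V(y).$$

Every finite superset of a carrier in $Y_0$ is again a carrier. A family $(a_y)_{y\in S}$ with $a_y\in V(y)$ is called a *transversal* of $S$. As the sets $V(y)$ are convex, $S$ is a carrier if and only if $-\nabla f$ lies in the cone of some transversal.

Our conditions at a stationary point $\bar x$ are the following.

**(S-I)** EMFCQ holds at $\bar x$.

**(S-II)** Every carrier with fewer than $n$ elements consists of regular indices.

**(S-III)** Whenever $\nabla f+\sum_{y\in S}\mu_ya(y)=0$ holds with a finite, possibly empty, set $S$ of regular active indices and with $\mu_y>0$, we have

$$\nabla^2f[d]^2+\sum_{y\in S}\mu_yH_y(d)>0\quad\text{for all }d\ne0\text{ with }a(y)^Td=0,\ y\in S. \tag{5}$$

The next lemma explains why irregular indices are harmless under (S-II). They can only occur in carriers for which the choice of the lower level multipliers does not matter.

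**Lemma 3.3** *Let (S-I) and (S-II) hold, and let $S$ be a carrier with at most $n$ elements which contains an irregular index. Then $|S|=n$, and every transversal of $S$ is a basis of $\mathbb R^n$ whose cone contains $-\nabla f$.*

*Proof* We have $|S|=n$ by (S-II). Let $\mathcal A$ be the nonempty set of transversals whose cone contains $-\nabla f$. By (S-I) the corresponding coefficients $\mu\ge0$ are uniformly bounded, so that $\mathcal A$ is closed.

Take $(a_y)\in\mathcal A$ with coefficients $\mu$, and assume that $\sum_y\zeta_ya_y=0$ for some $\zeta\ne0$. By (S-I), $\zeta$ has entries of both signs. We move $\mu$ as far as possible within the nonnegative orthant, once in direction $\zeta$ and once in direction $-\zeta$. This gives indices $y',y''$ with $\zeta_{y'}<0<\zeta_{y''}$ such that $S\setminus\{y'\}$ and $S\setminus\{y''\}$ are carriers. These two sets cover $S$. By (S-II) all indices in $S$ are then regular, a contradiction. Hence $(a_y)$ is a basis.

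If all $\mu_y$ are positive, then all nearby transversals belong to $\mathcal A$. If $\mu_{y'}=0$ for some $y'$, then $S\setminus\{y'\}$ is a carrier. By (S-II) it has only one transversal, and so every transversal of $S$ belongs to $\mathcal A$. Thus $\mathcal A$ is open and closed in the connected set of all transversals. □

## 4 Characterization of strongly stable local minimizers

**Theorem 4.1** *Let $\bar x$ be a stationary point of $P$.*

*(a) If (S-I)–(S-III) hold, then $\bar x$ is a strongly stable local minimizer. Moreover, there are $c,r>0$ such that every problem $(\tilde f,\tilde h)$ sufficiently close to $P$ satisfies*

$$\tilde f(x')\ge\tilde f(x)+c\|x'-x\|^2 \tag{6}$$

*for each of its stationary points $x\in U_r$ and each of its feasible points $x'\in U_r$.*

*(b) If $\bar x$ is a strongly stable local minimizer at which (S-I) and Assumption 3.1 hold, then (S-II) and (S-III) hold.*

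*(c) If $\bar x$ is a strongly stable local minimizer and all lower level multipliers are second order multipliers, then (S-I) holds.*

*In particular, if $Q(\bar x)$ is convex, then $\bar x$ is a strongly stable local minimizer if and only if (S-I)–(S-III) hold.*

The set $Y_0$ may be infinite here, and its elements may be arbitrarily degenerate maximizers. Let $p^*$ denote the least cardinality of a carrier. By Carathéodory's theorem, $p^*\le n$.

**Corollary 4.2** *Let $\bar x$ be a stationary point of $P$.*

*(a) If EMFCQ holds and $p^*=n$, then $\bar x$ is a strongly stable local minimizer.*

*(b) Let $Q(\bar x)$ be convex, and let $p^*\le n-2$ or $|Y_0|\le n-1$. If $\bar x$ is a strongly stable local minimizer, then all active indices are regular.*

*Proof* In (a), condition (S-II) is void. So is (S-III), since the vectors $a(y)$, $y\in S$, have to span $\mathbb R^n$. In (b), each active index belongs to a carrier with fewer than $n$ elements. □

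### 4.1 Sufficiency

*Proof of Theorem 4.1(a)* We first show (6). If it fails, there are problems $P_k=(f_k,h_k)\to P$ with stationary points $x_k\to\bar x$ and feasible points $x_k'\to\bar x$ such that

$$f_k(x_k')<f_k(x_k)+t_k^2/k,\qquad t_k=\|x_k'-x_k\|>0. \tag{7}$$

We pass to subsequences without further mention. Let $(x_k'-x_k)/t_k\to d$. Then $d\neq0$, and (7) gives $\nabla f^Td\le0$. By Carathéodory's theorem there is a $p\le n$ with

$$-\nabla f_k(x_k)=\sum_{i=1}^p\mu_k^ia_k^i,\qquad \mu_k^i>0,\qquad a_k^i=\nabla_x\mathcal L_k(x_k,y_k^i,\gamma_k^i), \tag{8}$$

where the $y_k^i$ are active indices with multipliers $\gamma_k^i$. By (S-I) the $\mu_k^i$ are bounded, so we may assume that all these quantities converge. Let $S$ be the set of the limits of the $y_k^i$. For $y\in S$ let $\mu_y$ be the sum of the limits of those $\mu^i_k$ for which $y^i_k\to y$. Then $S$ is a carrier with $|S|\le n$. By Lemma 2.3(b) it has a transversal $(a_y')$ with $(a_y')^Td\le0$ for all $y\in S$.

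*An estimate at regular indices.* Let $y_k^i\to y$ with $y$ regular, and let $\eta$ satisfy (4). Consider the equations

$$h_{k,j}(x_k',y')-h_{k,j}(x_k,y_k^i)=s,\qquad j\in J_0(y),$$

in the unknowns $(y',s)$. At $(y_k^i+t_k\eta,\ t_ka(y)^Td)$ their residual is $o(t_k)$. Near this point their Jacobians are uniformly close to the surjective map (3). By the Lyusternik-Graves theorem [1] there is a solution with $y'=y_k^i+t_k\eta+o(t_k)$.

The functions with $j\notin J_0(y)$ are positive at both points, and the least of the values $h_{k,j}(x_k,y_k^i)$ is zero. Hence the feasibility of $x_k'$ implies $s\le0$. Since $\gamma_k^i$ is supported on indices with $h_{k,j}(x_k,y^i_k)=0$, we have $\mathcal L_k(x_k',y',\gamma_k^i)=s$. Taylor expansion at $(x_k,y_k^i)$ now gives

$$(a_k^i)^T(x_k'-x_k)\le-\tfrac12t_k^2\,D^2\mathcal L(\bar x,y,\gamma(y))[(d,\eta)]^2+o(t_k^2). \tag{9}$$

*Case 1* All indices in $S$ are regular.

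From $\sum_y\mu_ya(y)^Td=-\nabla f^Td\ge0$ and $a(y)^Td\le0$ we obtain $a(y)^Td=0$ whenever $\mu_y>0$.

*Case 2* The set $S$ contains an irregular index.

By Lemma 3.3 we have $|S|=p=n$, the transversal $(a_y')$ is a basis, and $-\nabla f=\sum_y\nu_ya_y'$ with $\nu\ge0$. As in Case 1, $\nu_y(a_y')^Td=0$ for all $y$. Because $d\ne0$, some $y^*\in S$ satisfies $(a_{y^*}')^Td<0$, and then $\nu_{y^*}=0$.

Thus $S\setminus\{y^*\}$ is a carrier. It consists of regular indices, so that $y^*$ is irregular. For $y\ne y^*$ we have $\nu_y>0$, since otherwise the carrier $S\setminus\{y\}$ would violate (S-II). Hence $a(y)^Td=0$ for all $y\ne y^*$.

All transversals are bases. This implies $\mu=\nu$, and it implies $a^Td\ne0$ for all $a\in V(y^*)$. By convexity, $a^Td<0$ on all of $V(y^*)$. For the $i$ with $y_k^i\to y^*$ and for large $k$ we conclude that

$$(a_k^i)^T(x_k'-x_k)\le0. \tag{10}$$

In both cases $\mu$ is supported on regular indices, and $a(y)^Td=0$ on its support. By (S-III) we can choose solutions $\eta^y$ of (4) for the regular $y\in S$ such that

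$$\theta=\nabla^2f[d]^2+\sum_{\mu_y>0}\mu_yD^2\mathcal L(\bar x,y,\gamma(y))[(d,\eta^y)]^2>0.$$

Inserting (8), (9) and (10) into the Taylor expansion of $f_k$ yields $f_k(x_k')-f_k(x_k)\ge\frac12\theta t_k^2+o(t_k^2)$. This contradicts (7) and proves (6).

By (6), each nearby problem has at most one stationary point in $U_r$, and $\bar x$ is the only minimizer of $P$ on $U_r$. By (S-I) and Lemma 2.3(a) there are points $x$ arbitrarily close to $\bar x$ with $\sigma(x,\cdot)<0$ on $B$. Each of them remains feasible under small perturbations. Hence the problems near $P$ have minimizers on $U_r$, and these tend to $\bar x$ as the perturbation tends to zero. They are Fritz John points by Lemma 2.3(a), and they are stationary because EMFCQ persists. □

### 4.2 Necessity

We shall construct perturbations for which $\bar x$ is still a Fritz John point, but no longer a local minimizer. The next lemma shows that strong stability excludes this.

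**Lemma 4.3** *Let $\bar x$ be a strongly stable local minimizer of $P$. Then there are $r>0$ and an open neighborhood $\mathcal N$ of $P$ such that each problem in $\mathcal N$ has the following properties.*

*(a) It has exactly one Fritz John point in $U_r$, and this point is stationary.*

*(b) If this point is $\bar x$, then $\bar x$ is a local minimizer.*

*Proof* Choose $r$ as in Definition 2.2 and so small that $\bar x$ minimizes $f$ on $M(P)\cap U_{2r}$. Let $\mathcal N$ be an open neighborhood of $P$ in which there is exactly one stationary point in $U_r$.

(a) Let $x''$ be this point for $(\tilde f,\tilde h)\in\mathcal N$, and assume that $x'\in U_r$ is a different Fritz John point. As $x'$ is not stationary, $0\in\operatorname{conv}V(x')$. Take a smooth function $\chi$ which equals one near $x'$ and vanishes near $x''$. Subtract $s\chi(x)D\tilde f(x')(x-x')$ from all $\tilde h_j$, with a small $s>0$. This shifts $V(x')$ by $-s\nabla\tilde f(x')$. The new problem lies in $\mathcal N$ and has the two stationary points $x'$ and $x''$, a contradiction.

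(b) By (a) and Lemma 2.3(a), $\bar x$ is the only minimizer of $P$ on $U_r$. By compactness we may therefore shrink $\mathcal N$ so that, whenever $\bar x$ is feasible, all minimizers on $U_r$ are interior points of $U_r$. They are then Fritz John points, and the assertion follows from (a). □

We call $\gamma\in\Gamma(y)$ *strict* if $\gamma_j>0$ for all $j\in J_0(y)$ and $\nabla_y^2\mathcal L(\bar x,y,\gamma)$ is negative definite on $N(y)$. The index $y$ may be irregular.

**Lemma 4.4** *Let $\bar x$ be feasible for some problem $(f,h)$ with a finite active set $S$. For each $y\in S$ let $\gamma^y$ be a strict multiplier, and put $a_y=\nabla_x\mathcal L(\bar x,y,\gamma^y)$. Suppose that $d,w\in\mathbb R^n$ satisfy*

$$\nabla f^Td=0,\qquad \nabla f^Tw+\nabla^2f[d]^2<0,$$

*and that for each $y\in S$ we have $a_y^Td=0$ and*

$$a_y^Tw+D^2\mathcal L(\bar x,y,\gamma^y)[(d,\eta)]^2<0\quad\text{whenever }Dh_j(\bar x,y)(d,\eta)=0,\ j\in J_0(y). \tag{11}$$

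*Then $\bar x$ is not a local minimizer.*

*Proof* Along $x(t)=\bar x+td+\frac12t^2w$ we have $f(x(t))<f(\bar x)$ for small $t>0$. Assume that $x(t_k)$ is infeasible for a sequence $t_k\downarrow0$. Along a subsequence there are then $y\in S$ and $\eta_k\to0$ with $\sigma(x(t_k),y+\eta_k)>0$.

Let $(\tau,\eta)$ be a limit point of $(t_k,\eta_k)/\|(t_k,\eta_k)\|$. Then $Dh_j(\bar x,y)(\tau d,\eta)\ge0$ for $j\in J_0(y)$. The combination of these numbers with the positive weights $\gamma_j^y$ equals $\tau a_y^Td=0$, so all of them vanish. Expanding $\mathcal L(x(t_k),y+\eta_k,\gamma^y)>0$ gives

$$\tau^2a_y^Tw+D^2\mathcal L(\bar x,y,\gamma^y)[(\tau d,\eta)]^2\ge0.$$

For $\tau\ne0$ this contradicts (11), and for $\tau=0$ it contradicts the strictness of $\gamma^y$. □

Taking $d=0$ and using Gordan's theorem, Lemmas 4.3 and 4.4 yield the following statement.

**(G)** *Let $\bar x$ be a Fritz John point of a problem $(\tilde f,\tilde h)\in\mathcal N$ with finite active set $S$. Then $0\in\operatorname{conv}(\{\nabla\tilde f\}\cup\{a_y\mid y\in S\})$ for every transversal $(a_y)$ that belongs to strict multipliers.*

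Strict multipliers can be produced by a small perturbation.

**Lemma 4.5** *Let $S\subset Y_0$ be finite. Let $\omega\ge0$ be a smooth function which vanishes exactly on $S$ and equals $\|\cdot-y\|^2$ near each $y\in S$. Then there are problems $P^\varepsilon=(f,h^\varepsilon)$ with $P^\varepsilon\to P$ for $\varepsilon\downarrow0$ and with the following properties.*

*(a) The point $\bar x$ is feasible with active set $S$.*

*(b) For $y\in S$, the set $J_0(y)$, the regularity or irregularity of $y$, and the common kernel of the $Dh_j(\bar x,y)$, $j\in J_0(y)$, are the same as for $P$.*

*(c) Each $\gamma\in\Gamma(y)$, $y\in S$, gives rise to a multiplier $\gamma^\varepsilon$ of $P^\varepsilon$ with*

$$\mathcal L^\varepsilon(x,y',\gamma^\varepsilon)=\mathcal L(x,y',\gamma)-\varepsilon\omega(y')\qquad\text{for }y'\text{ near }y. \tag{12}$$

*In particular, $\gamma$ and $\gamma^\varepsilon$ yield the same $x$-gradient. If $\gamma$ is a second order multiplier, then $\gamma^\varepsilon$ is strict.*

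*Proof* For $y\in S$ let $u^y$ be the uniform probability vector on $J_0(y)$, and put $\bar h_y=\sum_ju_j^yh_j$. Choose smooth functions $\chi_y:\mathbb R^m\to[0,1]$ with disjoint supports and $\chi_y=1$ near $y$. We define

$$h_j^\varepsilon=\frac1{1-\varepsilon}\Big(h_j-\varepsilon\sum_{y\in S}\chi_y\bar h_y\Big)-\varepsilon\omega.$$

From $\bar h_y\ge\sigma$ and $\sigma(\bar x,\cdot)\le0$ we obtain $\sigma^\varepsilon(\bar x,\cdot)\le-\varepsilon\omega$. Moreover, $h_j^\varepsilon(\bar x,y)=h_j(\bar x,y)/(1-\varepsilon)$ for $y\in S$. This proves (a) and the assertion about $J_0(y)$.

At $(\bar x,y)$ we have $(1-\varepsilon)Dh_j^\varepsilon=Dh_j-\varepsilon D\bar h_y$. This is a common translation of the active gradients, so it preserves affine independence. It is also an invertible linear recombination of them, so it preserves their common kernel.

Finally, $\gamma^\varepsilon=(1-\varepsilon)\gamma+\varepsilon u^y$ is positive on $J_0(y)$ and satisfies (12). □

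We need two further modifications of $P^\varepsilon$. Adding functions $\chi_yb_{y,j}^T(x-\bar x)$ to $h_j^\varepsilon$ does not change $h^\varepsilon(\bar x,\cdot)$. Hence it preserves the active sets, the multipliers and their strictness. It shifts the $x$-gradient that belongs to a multiplier $\gamma$ at $y$ by $\sum_j\gamma_jb_{y,j}$. If $(a_y)$ is a transversal belonging to strict multipliers $\gamma^y$, this has the following consequences.

**(P1)** The vectors $a_y$ may be moved slightly and independently. The same holds for $\nabla f$, by adding a linear function to $f$.

**(P2)** If $y^*\in S$ is irregular and $L$ is a proper subspace of $\mathbb R^n$, then an arbitrarily small perturbation which keeps all $a_y$ fixed achieves the following. There is a vector $e\notin L$ such that both $a_{y^*}+e$ and $a_{y^*}-e$ belong to strict multipliers at $y^*$.

To see (P2), use irregularity to choose $\zeta\ne0$, supported on $J_0(y^*)$, with $\sum_j\zeta_j=0$ and $\sum_j\zeta_j\nabla_yh_j^\varepsilon(\bar x,y^*)=0$. If $\zeta$ is small, then $\gamma^{y^*}\pm\zeta$ are strict multipliers. Their $x$-gradients are $a_{y^*}\pm e$ with $e=\sum_j\zeta_j\nabla_xh^\varepsilon_j(\bar x,y^*)$. Since $\gamma^{y^*}$ and $\zeta$ are linearly independent, $e$ can be moved off $L$ without moving $a_{y^*}$.

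All perturbations below are taken so small that they stay in $\mathcal N$.

*Proof of Theorem 4.1(b)* Assume that (S-II) fails, so that some carrier $S$ with $|S|<n$ contains an irregular index $y^*$. By Lemma 4.5(c), $\bar x$ is stationary for $P^\varepsilon$. Choose a second order multiplier at each $y\in S$, and let $(a_y)$ be the corresponding transversal. In $P^\varepsilon$ it belongs to strict multipliers. From (G) and (S-I) we obtain $-\nabla f\in\operatorname{cone}\{a_y\mid y\in S\}$.

By (P1) we may arrange that the $a_y$ are linearly independent and that $-\nabla f=\sum_y\mu_ya_y$ with all $\mu_y>0$. Then $\bar x$ is still stationary. We apply (P2) to the proper subspace $L=\operatorname{span}\{a_y\mid y\in S\}$. As $\mu_{y^*}>0$, the $|S|+1$ vectors

$$\nabla f,\qquad a_{y^*}+e,\qquad a_y\ \ (y\ne y^*)$$

span the $(|S|+1)$-dimensional space $L+\mathbb Re$. So they are linearly independent, in contradiction to (G).

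Next assume that (5) fails for some $S$, $\mu$ and $d$. Then all $H_y(d)$, $y\in S$, are finite. By (S-I) the nonnegative solutions of $\nabla f+\sum_{y\in S}\mu_ya(y)=0$ form a polytope. The left-hand side of (5) is affine in $\mu$, so it is nonpositive at a vertex. After replacing $S$ by the support of this vertex, the vectors $a(y)$, $y\in S$, are linearly independent.

We pass to $P^\varepsilon$, whose multipliers are strict by Remark 3.2, and replace $f$ by $\tilde f=f-\varepsilon\|x-\bar x\|^2$. The point $\bar x$ remains stationary. For $\beta>0$ choose $w$ with $a(y)^Tw=-H_y(d)-\beta$, $y\in S$. Then (11) holds in $P^\varepsilon$ by Lemma 4.5(b) and (12). Furthermore, $\nabla\tilde f^Td=0$ and

$$\nabla\tilde f^Tw+\nabla^2\tilde f[d]^2=\sum_{y\in S}\mu_y\big(H_y(d)+\beta\big)+\nabla^2f[d]^2-2\varepsilon\|d\|^2<0$$

for small $\beta$. By Lemma 4.4, $\bar x$ is not a local minimizer. This contradicts Lemma 4.3(b). □

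*Proof of Theorem 4.1(c)* Assume that EMFCQ fails. Let $S\subset Y_0$ be a set of least cardinality with $0\in\operatorname{conv}\bigcup_{y\in S}V(y)$. Then $|S|\le n+1$, and some transversal $(a_y)$ has $0$ in its convex hull. By minimality, all coefficients in such a convex combination are positive.

*Case 1* $|S|\le n$.

Here $L=\operatorname{span}\{a_y\mid y\in S\}$ is a proper subspace. We pass to $P^\varepsilon$, where $(a_y)$ belongs to strict multipliers, and move $\nabla f$ off $L$. Then $\bar x$ is a Fritz John point. If all indices in $S$ are regular, it is not stationary, in contradiction to Lemma 4.3(a).

If $y^*\in S$ is irregular, we apply (P2). We choose the sign of $e$ so that $e$ is not a negative multiple of $\nabla f$ modulo $L$. By (G) there is a nontrivial relation

$$\kappa\nabla f+\nu_{y^*}e+\sum_{y\in S}\nu_ya_y=0,\qquad\kappa\ge0,\ \nu\ge0.$$

Reading it modulo $L$ gives $\kappa=\nu_{y^*}=0$. This contradicts the minimality of $S$.

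*Case 2* $|S|=n+1$.

By minimality, a transversal which has $0$ in its convex hull has it in the interior of this hull. Such transversals thus form an open and closed set, so that every transversal has this property. Consequently, no transversal $(a'_y)$ and no $d\ne0$ satisfy $(a_y')^Td\le0$ for all $y\in S$.

For the problem $\tilde P=(f,h-\varepsilon\omega)$ the active set at $\bar x$ is $S$, and the sets $V(y)$, $y\in S$, are unchanged. Thus $\bar x$ is a Fritz John point of $\tilde P$. By Lemma 2.3(b) it is an isolated point of $M(\tilde P)$.

Now add a small constant $s>0$ to all constraint functions of $\tilde P$. The new feasible set is contained in $M(\tilde P)\setminus\{\bar x\}$. Its stationary point in $U_r$ therefore stays away from $\bar x$ as $s\downarrow0$. A limit of these points is a second Fritz John point of $\tilde P$ in $U_r$, in contradiction to Lemma 4.3(a). □

## 5 Convergence of a semismooth Newton-type method

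We write the equation of [15] in the symmetric form, with the min function as NCP function and with slack variables. For $p$ indices, the unknown $z$ consists of $x$ and of $(y^i,\gamma^i,u^i,\mu_i,s_i)$, $i=1,\dots,p$. It is restricted to the polyhedron

$$\Omega=\Big\{z\ \Big|\ \gamma^i\ge0,\ \sum_j\gamma_j^i=1,\ u^i\ge0,\ \mu_i\ge0,\ s_i\ge0,\quad i=1,\dots,p\Big\}.$$

We look for a zero in $\Omega$ of

$$T(z)=\begin{pmatrix}\nabla f(x)+\sum_i\mu_i\nabla_x\mathcal L(x,y^i,\gamma^i)\\ \nabla_y\mathcal L(x,y^i,\gamma^i)\\ h_j(x,y^i)+s_i-u_j^i\\ \min\{\gamma_j^i,u_j^i\}\\ \min\{\mu_i,s_i\}\end{pmatrix}, \tag{13}$$

where $i=1,\dots,p$ and $j=0,\dots,q$ in the last four rows.

At a strongly stable minimizer the zeros of $T$ need not be isolated, so that CD-regularity may fail (see Example 6.1). We therefore regularize the Newton step. A *branch* of $T$ is a smooth map obtained by choosing one argument in each min. A branch $G$ is *active* at $z$ if $G(z)=T(z)$.

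**Algorithm 5.1** ([3,10])

*Step 1.* Choose $z^0\in\Omega$ and put $k=0$.

*Step 2.* Terminate if $z^k$ is a zero of $T$. Otherwise let $W^k$ be the Jacobian at $z^k$ of an active branch.

*Step 3.* Let $z^{k+1}$ solve the strictly convex quadratic program

$$\min_{z\in\Omega}\ \|T(z^k)+W^k(z-z^k)\|^2+\|T(z^k)\|^2\|z-z^k\|^2.$$

Increase $k$ by one and return to Step 2.

**Assumption 5.2** The Hessians of $f$ and $h$ are locally Lipschitz continuous, and (S-I)–(S-III) hold at $\bar x$. The point $\bar z\in\Omega$ is a zero of $T$ whose components $\bar y^1,\dots,\bar y^p$ are distinct active indices of its $x$-component $\bar x$. For each $i$, the matrix $\nabla_y^2\mathcal L(\bar x,\bar y^i,\bar\gamma^i)$ is negative definite on

$$\{\eta\mid D_yh_j(\bar x,\bar y^i)\eta=0\ \text{ for all }j\text{ with }\bar\gamma_j^i>0\}. \tag{14}$$

For a convex lower level problem, the conditions (S-I)–(S-III) in this assumption just say that $\bar x$ is a strongly stable local minimizer.

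**Theorem 5.3** *Let Assumption 5.2 hold, and let $z^0\in\Omega$ be sufficiently close to $\bar z$. Then Algorithm 5.1 terminates at, or converges q-quadratically to, a zero of $T$ with $x$-component $\bar x$.*

It is known that such a result follows from error bounds for the active branches [3,4]. Our task is to establish them.

**Lemma 5.4** *Under Assumption 5.2 there is a $C>0$ with the following property. For each $z\in\Omega$ near $\bar z$ and each branch $G$ active at $z$, there is a zero $\hat z\in\Omega$ of $G$ with $x$-component $\bar x$ and $\|\hat z-z\|\le C\|T(z)\|$.*

*Proof* There are finitely many branches. So it suffices to consider a sequence $z\to\bar z$ in $\Omega$ at which a fixed branch $G$ is active, and to find such zeros at distance $O(\rho)$ along a subsequence, where $\rho=\|T(z)\|$. We suppress the sequence index.

Let $J_i$ be the set of those $j$ for which $G$ selects $u_j^i$, and let $I$ be the set of those $i$ for which it selects $s_i$. We set all selected variables to zero and renormalize the $\gamma^i$. This moves $z$ by $O(\rho)$ within $\Omega$, and afterwards $G(z)=O(\rho)$. Now both $z$ and $\bar z$ satisfy

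$$\gamma_j^i=0\ \ (j\notin J_i),\qquad u_j^i=0\ \ (j\in J_i),\qquad\mu_i=0\ \ (i\notin I),\qquad s_i=0\ \ (i\in I).$$

Since $\bar y^i$ is active, we have $\bar s_i=0$ and $J_i\subset J_0(\bar y^i)$ for all $i$. We write $\mathcal L_i$ for $\mathcal L$ at $(\bar x,\bar y^i,\bar\gamma^i)$, and we identify subsets of $\{1,\dots,p\}$ with sets of active indices.

*Step 1* We show that $\|y^i-\bar y^i\|=O(\|x-\bar x\|+\rho)$.

Otherwise $\|x-\bar x\|+\rho=o(t)$ along a subsequence, where $t=\|y^i-\bar y^i\|$, and $(y^i-\bar y^i)/t\to\eta\neq0$. We have $h_j(x,y^i)=-s_i+O(\rho)$ for $j\in J_i$. Multiplication by $\bar\gamma^i$ gives $s_i=o(t)$. Hence $D_yh_j(\bar x,\bar y^i)\eta=0$ for $j\in J_i$, and $\eta$ lies in the subspace (14). It follows that

$$O(\rho)=\sum_{j\in J_i}\gamma_j^i\big(D_yh_j(x,y^i)-D_yh_j(\bar x,\bar y^i)\big)\eta=t\,\nabla_y^2\mathcal L_i[\eta]^2+o(t).$$

This contradicts Assumption 5.2.

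*Step 2* We show that $\|x-\bar x\|=O(\rho)$.

Otherwise $\rho=o(t)$ along a subsequence, where now $t=\|x-\bar x\|$. By Step 1 we may assume that $(x-\bar x)/t\to d\ne0$ and $(y^i-\bar y^i)/t\to\eta^i$. Then

$$Dh_j(\bar x,\bar y^i)(d,\eta^i)=0,\qquad j\in J_i,\ i\in I.$$

Hence $d$ is orthogonal to the vectors $a_i=\nabla_x\mathcal L_i$, $i\in I$, and thus to $\nabla f$.

We claim that all indices in $I$ are regular. Since the $a_i$, $i\in I$, do not span $\mathbb R^n$, Carathéodory's theorem gives a carrier in $I$ with fewer than $n$ elements. If $I$ contained an irregular index, we could add it to this carrier. Lemma 3.3 would then yield a basis among the $a_i$, which is impossible.

Let $i\in I$, and let $\eta$ be any vector with $Dh_j(\bar x,\bar y^i)(d,\eta)=0$ for $j\in J_i$. The computation from Step 1, now in all variables, gives

$$D_x\mathcal L(x,y^i,\gamma^i)d=D\mathcal L(x,y^i,\gamma^i)(d,\eta)+O(\rho)=t\,D^2\mathcal L_i[(d,\eta^i),(d,\eta)]+o(t). \tag{15}$$

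The left-hand side does not depend on $\eta$. Therefore $D^2\mathcal L_i[(d,\eta^i),(0,\eta-\eta^i)]=0$. As $\eta-\eta^i$ lies in (14), we get

$$D^2\mathcal L_i[(d,\eta)]^2=D^2\mathcal L_i[(d,\eta^i)]^2+\nabla_y^2\mathcal L_i[\eta-\eta^i]^2\le D^2\mathcal L_i[(d,\eta^i)]^2.$$

In particular, $H_{\bar y^i}(d)\le D^2\mathcal L_i[(d,\eta^i)]^2$. We multiply the first row of (13) by $d/t$ and use (15) with $\eta=\eta^i$. In the limit,

$$0=\nabla^2f[d]^2+\sum_{i\in I}\bar\mu_iD^2\mathcal L_i[(d,\eta^i)]^2\ge\nabla^2f[d]^2+\sum_{i\in I}\bar\mu_iH_{\bar y^i}(d).$$

This contradicts (S-III).

*Step 3* We correct the multipliers.

By Steps 1 and 2, the components $x$ and $y^i$ are within $O(\rho)$ of those of $\bar z$. By the third row of (13), the same holds for $s_i$ and $u^i$. Hoffman's error bound [1] gives multipliers $\hat\gamma^i\in\Gamma(\bar y^i)$, supported on $J_i$, with $\hat\gamma^i-\gamma^i=O(\rho)$. With $\hat a_i=\nabla_x\mathcal L(\bar x,\bar y^i,\hat\gamma^i)$ we have

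$$b=\sum_{i\in I}\mu_i\hat a_i=-\nabla f+O(\rho).$$

By (S-I) the polytopes $\{\nu\in\mathbb R^I\mid\nu\ge0,\ \sum_i\nu_i\hat a_i=b\}$ are uniformly bounded. We write $\mu$ as a convex combination of vertices. Let $I'$ be the support of such a vertex, so that the $\hat a_i$, $i\in I'$, are linearly independent. A support which occurs infinitely often is a carrier, as one sees by taking limits. So we may assume that $I'$ is a carrier.

If $I'$ consists of regular indices, the vectors $\hat a_i$, $i\in I'$, do not vary along the sequence, and their cone contains $-\nabla f$. Otherwise, by Lemma 3.3, they belong to a compact set of bases whose cones all contain $-\nabla f$. In both cases the coefficients of $-\nabla f$ are nonnegative and differ from the vertex by $O(\rho)$.

The same convex combination of these coefficient vectors is a $\hat\mu\ge0$, supported on $I$, with $\sum_i\hat\mu_i\hat a_i=-\nabla f$ and $\hat\mu-\mu=O(\rho)$. Replacing the multipliers in $\bar z$ by $\hat\gamma^i$ and $\hat\mu$ gives the required point $\hat z$. □

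*Proof of Theorem 5.3* Let $z^k$ be near $\bar z$, put $\rho_k=\|T(z^k)\|>0$, and let $G$ be the chosen branch. Since $DG$ is Lipschitz continuous, the objective function in Step 3 of the algorithm is $O(\rho_k^4)$ at the point $\hat z$ from Lemma 5.4. Hence

$$\|z^{k+1}-z^k\|=O(\rho_k),\qquad\|G(z^{k+1})\|=O(\rho_k^2).$$

On $\Omega$ both arguments of each min are nonnegative, so that $\|T\|\le\|G\|$ there. Thus $\rho_{k+1}=O(\rho_k^2)$.

For $z^0$ close to $\bar z$, the iterates therefore stay near $\bar z$ and converge to a zero $z^*$ with $\|z^k-z^*\|=O(\rho_k)$. As $T$ is Lipschitz continuous,

$$\|z^{k+1}-z^*\|=O(\rho_k^2)=O(\|z^k-z^*\|^2).$$

By Lemma 5.4, every zero of $T$ in $\Omega$ near $\bar z$ has the $x$-component $\bar x$. □

## 6 Examples

**Example 6.1** *A strongly stable minimizer without lower level LICQ.* Consider

$$\min\ x_2\quad\text{s.t.}\quad y-x_2\le0\ \text{ for all }y\in Y(x),\qquad -x_1-x_2\le0,$$

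with $Y(x)=\{y\in\mathbb R\mid -1\le y,\ y\le x_1,\ y\le2x_1\}$. We represent the second constraint by $-x_1-x_2-(y-4)^2\le0$, $y\in[3,5]$. Near $\bar x=0$ the feasible set is given by

$$x_2\ge\max\{\min\{x_1,2x_1\},\,-x_1\},$$

and the first constraint has a re-entrant corner at $\bar x$.

The active indices are $y=0$, which is irregular, and $y=4$. We have

$$V(0)=\{\tfrac12(\alpha,-1)^T\mid1\le\alpha\le2\},\qquad V(4)=\{(-1,-1)^T\},\qquad-\nabla f=(0,-1)^T.$$

Thus EMFCQ holds and $p^*=2=n$. By Corollary 4.2, $\bar x$ is a strongly stable local minimizer.

Each $\alpha\in[1,2]$ yields a zero of $T$, and likewise of the system in [15]. None of these zeros is isolated, so none is CD-regular. Nevertheless, Theorem 5.3 applies at all of them.

**Example 6.2** *An idle variable destroys strong stability.* Keep the constraints of Example 6.1 and minimize $x_2+x_3^2$ over $x\in\mathbb R^3$. Now the carrier $\{0,4\}$ has fewer than $n$ elements, and (S-II) fails.

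The instability can be seen directly. Replace the upper bounds in $Y(x)$ by $y\le x_1+\varepsilon x_3$ and $y\le2x_1-\varepsilon x_3$. Minimization with respect to $x_1$ and $x_2$ near the origin leaves the function

$$x_3^2+\min\{\varepsilon x_3/2,\,-\varepsilon x_3/3\}.$$

For every small $\varepsilon>0$ it has the two local minimizers $x_3=-\varepsilon/4$ and $x_3=\varepsilon/6$.

**Example 6.3** *In Theorem 4.1(c), Assumption 3.1 does not suffice.* Consider (1) with $n=m=1$, $B=[-1,1]$ and

$$f(x)=-x,\qquad h_0(x,y)=2y^2-x,\qquad h_1(x,y)=x-y^2.$$

At $\bar x=0$ the only active index is $y=0$, and $(0,1)$ is a second order multiplier. EMFCQ fails because $V(0)=[-1,1]$. We show that $\bar x$ is a strongly stable local minimizer.

For every nearby problem, the set $\{h_1=0\}$ is locally the graph $x=X(y)$ of a strictly convex function. The functions $h_0(x,\cdot)$ and $K(y)=h_0(X(y),y)$ are strictly convex as well. Their maxima over the interval $\{y\mid X(y)\le x\}$ are attained at an endpoint. Hence these maxima coincide, and they increase strictly with $x$.

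Let $x^*$ be the least $x$ for which the interval is nonempty and this maximum is nonnegative. It tends to $0$ with the perturbation. Locally, the points $x>x^*$ are infeasible, and the points $x<x^*$ are feasible without active indices. So $x^*$ is a local minimizer and the only candidate for a stationary point.

If the interval at $x^*$ is a single point, then $(0,1)$ is a multiplier there, with $x$-gradient $a>0$. Otherwise some endpoint $y$ is active with $K'(y)X'(y)>0$. Its multiplier satisfies $\gamma_0>0$ and $\gamma_0K'(y)=aX'(y)$, so that again $a>0$. In both cases $x^*$ is stationary.

## 7 Final remarks

For convex lower level problems, Theorem 4.1 shows which parts of the Reduction Ansatz are needed for stability. Strict complementarity and lower level second order sufficiency are not among the conditions. Linear independence is needed exactly on the carriers with fewer than $n$ elements. If $Y_0$ is finite, (S-I) and (S-II) can be decided by finitely many linear programs and rank computations.

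Two questions remain open. First, we do not know whether (S-II) is necessary under EMFCQ if Assumption 3.1 fails. By Remark 3.2 this concerns only nonconvex lower level problems with an active index at which both $\Gamma(y)$ and $N(y)$ have dimension at least two. Second, Lemma 4.3(b) and the growth estimate (6) are specific to local minimizers. A characterization of strongly stable saddle points of *GSIP* will need other arguments.
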